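# The horizon of stability in distribution for sampled adaptive filtering algorithms under model mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the stationary diffusion approximation of an adaptive filter with constant stepsize $\varepsilon$ remains valid. The scaled errors are sampled at any number of instants, at least a fixed distance apart, in a window of length $T$. Their joint law is compared with that of the diffusion in the bounded Lipschitz distance for the maximum norm. We assume conditional exponential moments, a weak dependence condition on cumulants up to order $p$, and a nondegenerate diffusion. If $p\ge3$ is the degree of the first non-Gaussian term of an explicit polynomial built from these cumulants, the distance tends to zero if and only if $\log T=o(\varepsilon^{-(p-2)/(p-1)})$. In a scalar example, every nonzero amount of model mismatch lowers the exponent from $2/3$ to $1/2$.

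**Key words.** adaptive filtering, model mismatch, stability in distribution, coupling

**AMS subject classifications.** 93E15, 93E24, 60F05, 60F10, 62L20

## 1. Introduction

An adaptive filter with a constant stepsize is meant to be left running. In beam pointing or echo cancelation its performance is judged from a long record, often by the worst error in that record. The linear model on which it is based is rarely exact. One therefore needs to know how long a record the usual Gaussian description can account for, and whether a modeling error changes the answer.

Fitzpatrick, Yin, and Wang [5] studied the least mean squares algorithm under model mismatch. Their final result [5, Theorem 5.7] is stability in distribution. For a fixed number of fixed lags, the joint law of the scaled errors approaches that of a stationary Ornstein–Uhlenbeck process, uniformly in the starting time. The theorem gives no rate, and the number of samples cannot grow.

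Here the samples may be placed anywhere in a window of length $T$, subject only to a fixed minimal spacing. Under conditions (A1)–(A3) of section 2, we show that the distance between the two joint laws is of exact order

$$\min\{1,\ \varepsilon^{(p-2)/2}(\log T)^{(p-1)/2}\}$$

whenever this quantity exceeds a small power of $\varepsilon$. The integer $p\ge3$ is the degree of the first non-Gaussian term. There are three consequences.

- For the bounded, uniformly mixing signals of [5], with no further assumption, stability in distribution holds whenever $\log T=o(\varepsilon^{-1/2})$.
- Suppose that the cumulant condition holds to order four, the diffusion is nondegenerate, and $\varphi_n\varphi_n'$ has nonzero long-run variance, where $\varphi_n$ is the regressor. Then the exact range is either $\log T=o(\varepsilon^{-1/2})$ or $\log T=o(\varepsilon^{-2/3})$, and an explicit cubic form decides which.
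- In the numerical example of [5], the correctly specified model has the longer range. Every nonzero mismatch coefficient gives the shorter one.

Section 2 gives the formulation and discusses earlier work. Section 3 proves weak stability with exponential tails. Section 4 couples one transition of the algorithm with a normal vector. Section 5 contains the main theorems, and section 6 treats singular covariances and dense sampling.

## 2. Formulation and preliminaries

### 2.1. The algorithm and the conditions

The observations and the algorithm are

$$y_n=\varphi_n'\theta_*+\widetilde\Delta_n+\zeta_n,\qquad \theta_{n+1}=\theta_n+\varepsilon\varphi_n(y_n-\varphi_n'\theta_n).$$

Here $\varphi_n\in\mathbb R^r$, $\widetilde\Delta_n$ is the mismatch, $\zeta_n$ is the noise, and $\theta_0$ is fixed. Let $R$ be a symmetric positive definite matrix with least eigenvalue $\lambda_*$, and let $\theta_b\in\mathbb R^r$. For stationary signals these are $R=E\varphi_n\varphi_n'$ and the biased limit $\theta_b=R^{-1}E\varphi_ny_n$ of [5]. Put

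$$\pi_n=\varphi_n(y_n-\varphi_n'\theta_b),\qquad B_n=\varphi_n\varphi_n'-R,\qquad V_n=(\pi_n,B_n).$$

We regard $V_n$ as a vector in the Euclidean space $\mathbb R^r\times\mathbb R^{r\times r}$. With $x_n=\theta_n-\theta_b$, $X_n=x_n/\sqrt\varepsilon$, and $Q=I-\varepsilon R$,

$$X_{n+1}=QX_n+\sqrt\varepsilon\,(\pi_n-B_nx_n).\tag{2.1}$$

Let $\mathcal F_k=\sigma(V_j:j<k)$. Write $P_k$, $E_k$, and $\operatorname{cum}^j_k$ for probability, expectation, and the $j$th cumulant given $\mathcal F_k$. Set $S_{k,N}=\sum_{i=k}^{N-1}V_i$. In the following conditions $K$ is a constant and $q\ge2$.

**(A1)** $E_k\exp(|V_k|/K)\le K$ a.s. for every $k$.

**(A2)$_q$** There are nonrandom homogeneous polynomials $\Lambda_j$ of degree $j$, with $\Lambda_1=0$, such that a.s.

$$\Big|\frac1{j!}\operatorname{cum}_k^j(a\cdot S_{k,N})-(N-k)\Lambda_j(a)\Big|\le K\qquad(1\le j\le q,\ k<N,\ |a|\le1).$$

Put $\Lambda=\sum_{j\le q}\Lambda_j$, and define the symmetric matrix $\Sigma$ by $\Lambda_2(\lambda,0)=\frac12\lambda'\Sigma\lambda$. Since $\lambda'(\pi_n-B_nx)=(\lambda,-\lambda x')\cdot V_n$, the relevant polynomial is

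$$\Lambda(\lambda,-\lambda x')=\tfrac12\lambda'\Sigma\lambda+\sum_{m\ge3}H_m(\lambda,x),\tag{2.2}$$

where $H_m$ is homogeneous of total degree $m$. Every monomial has degree at least two in $\lambda$. For $m\le q$, increasing $q$ does not change $H_m$. In terms of long-run cumulants,

$$H_3(\lambda,x)=\tfrac16\operatorname{cum}^3(\lambda'\pi)-\operatorname{cov}(\lambda'\pi,\lambda'Bx).$$

**(A3)$_p$** $\Sigma$ is positive definite, and $H_m=0$ for $3\le m<p$.

For $p=3$ the second requirement is void.

**Lemma 2.1.** *Suppose $EV_n=0$. Then* (A1) *and* (A2)$_q$ *hold in each of the following cases.*

(a) *The $V_n$ are i.i.d., and $|V_0|$ has a finite exponential moment.*

(b) *The $V_n$ are bounded, stationary, and uniformly mixing, with mixing coefficients satisfying $\sum_n n^{q-1}\psi_n<\infty$.*

*Proof.* Case (a) follows from the additivity of cumulants.

In case (b), take $k\le i_1\le\dots\le i_j$. Let $g$ be the largest of $i_1-k+1$ and the gaps $i_{l+1}-i_l$. If $g=i_1-k+1$, the conditional and unconditional joint moments of $V_{i_1},\dots,V_{i_j}$ differ by $O(\psi_g)$. Otherwise the moments factor across the largest gap up to $O(\psi_g)$, under both $P$ and $P_k$, so both joint cumulants are $O(\psi_g)$. In either case the two joint cumulants differ by $O(\psi_g)$.

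There are $O(g^{j-1})$ tuples for each $g$. Hence the conditional and unconditional cumulants of $a\cdot S_{k,N}$ differ by $O(1)$. For the two-sided stationary extension, define

$$j!\,\Lambda_j(a)=\sum_{i_2,\dots,i_j\in\mathbb Z}\operatorname{cum}(a\cdot V_0,a\cdot V_{i_2},\dots,a\cdot V_{i_j}).$$

By stationarity and the same gap bound, the unconditional cumulant differs from $(N-k)j!\Lambda_j(a)$ by $O(\sum_g g^{j-1}\psi_g)$. □

The signals of [5] are bounded and, jointly, stationary and uniformly mixing with $\sum\psi_n^{1/2}<\infty$. Since $\psi_n$ is nonincreasing, $n\psi_n^{1/2}$ is bounded, so $\sum n\psi_n<\infty$. These signals therefore satisfy (A1) and (A2)$_2$.

Let $X(\cdot)$ be the stationary solution of $dX=-RX\,dt+\Sigma^{1/2}dw$. Put

$$\Gamma(t)=\int_0^te^{-Rv}\Sigma e^{-Rv}dv,\qquad n_\varepsilon=\Big\lceil\frac{8\log(1/\varepsilon)}{\lambda_*\varepsilon}\Big\rceil,\qquad X^\varepsilon(t)=X_{2n_\varepsilon+\lfloor t/\varepsilon\rfloor}.$$

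**Definition 2.2.** Fix $\Delta>0$. For $s\ge0$ and $T\ge1$, let

$$d_\varepsilon(s,T)=\sup\big|EF(X^\varepsilon(t_1),\dots,X^\varepsilon(t_m))-EF(X(t_1),\dots,X(t_m))\big|.$$

The supremum is over all $m$, all $t_1<\dots<t_m$ in $[s,s+T]$ with $t_{i+1}-t_i\ge\Delta$, and all $F$ with values in $[0,1]$ satisfying $|F(z)-F(\tilde z)|\le\max_i|z_i-\tilde z_i|$.

Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$ may depend on the model, $\theta_0$, $p$, and $\Delta$. All constants and all $o(\cdot)$ terms are uniform in $s$, $T$, the sampling times, and the parameter $h$ used below.

### 2.2. Earlier work

Diffusion limits for constant gain filters are classical; see [10, 11]. For the stationary law of a single iterate with Markovian noise, Wang et al. [18] obtain the Wasserstein rate $\sqrt\varepsilon\log(1/\varepsilon)$. Seo [15] and Zhang and Xie [21] obtain the sharp rate $\sqrt\varepsilon$.

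Li and Wu [12] prove the Ornstein–Uhlenbeck limit on fixed intervals for dependent regressors with only two moments. Closest to the present question, Keslin and Wu [8] couple the trajectory with the stationary diffusion for i.i.d. data and obtain a rate on a fixed interval. They name dependent noise and infinite horizons as further directions.

For i.i.d. data, the range $\log T=o(\varepsilon^{-1/2})$ is the one that the strong approximations of [9, 20] lead to. Section 6.2 shows that, for bounded signals, no coupling that is uniform in time can go further. The longer ranges below therefore need a different argument.

Several ingredients of our proofs are known. Exponential tilting is due to Cramér [3]; see [7] for its stepwise form for martingales. Vanishing cumulants improve the quantile coupling of a single scalar sum [13]. Zaitsev [19] proved multivariate normal approximations with exponentially small exceptional probability for independent sums. The polynomial (2.2) is the formal expansion of the centered Hamiltonian of large deviation theory for averaging [6]. The gap argument in Lemma 2.1 is standard [14], and the next lemma is a form of Kushner's perturbed test function method [10].

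### 2.3. Perturbations

Fix $N$, larger than or equal to all indices under consideration. Define

$$U_k(a)=\sum_{j=1}^q\frac1{j!}\operatorname{cum}_k^j(a\cdot S_{k,N})-(N-k)\Lambda(a),$$

$$Y_k(a)=a\cdot V_k+U_{k+1}(a)-U_k(a),\qquad\Psi_k(a)=\log E_ke^{Y_k(a)}.$$

By (A2)$_q$, $U_k$ is an $\mathcal F_k$-measurable polynomial with $U_k(0)=0$ and uniformly bounded coefficients. Summation by parts gives, for $|a_k|\le1$ and any interval of indices,

$$\Big|\sum_k\big(Y_k(a_k)-a_k\cdot V_k\big)\Big|\le C\Big(\max_k|a_k|+\sum_k|a_{k+1}-a_k|\Big).\tag{2.3}$$

**Lemma 2.3.** *Under* (A1) *and* (A2)$_q$ *there is $a_*>0$ such that*

$$|\nabla^i(\Psi_k-\Lambda)(a)|\le C|a|^{q+1-i}\qquad(|a|\le a_*,\ i=0,1,2).$$

*In particular, $|\Psi_k(a)|\le C|a|^2$.*

*Proof.* By (A1), the derivatives of $\Psi_k$ up to order $q+1$ are uniformly bounded near $0$. Write $\equiv$ for equality of formal power series in $a$ up to degree $q$. By the definition of cumulants,

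$$E_ke^{a\cdot S_{k,N}}\equiv e^{U_k+(N-k)\Lambda}.$$

Use this at $k$ and $k+1$, together with $E_k=E_kE_{k+1}$. It follows that $E_ke^{Y_k}\equiv e^\Lambda$, so $\Psi_k\equiv\Lambda$. Taylor's formula completes the proof. □

## 3. Weak stability with exponential tails

A window with exponentially many samples requires more than the mean square bound of [5, Theorem 4.2].

**Theorem 3.1.** *Assume* (A1) *and* (A2)$_2$. *There are constants $C_1\ge1$, $c_1$, and $h_0$ such that, for $h_0\le h\le c_1/\varepsilon$ and $n\ge k+n_\varepsilon$,*

$$P_k(|X_n|>C_1\sqrt h)\le e^{-2h}\quad\text{on }\{1+|X_k|\le1/\varepsilon\}.$$

*In particular, the bound holds unconditionally for all $n\ge n_\varepsilon$.*

*Proof.* For a constant $b\ge1$ to be chosen, put

$$D(z)=bh+|z|^2,\qquad W(z)=\frac h2\log\frac{D(z)}{bh},\qquad\alpha(z)=\frac h{D(z)}\big(\sqrt\varepsilon z,-\varepsilon zz'\big).$$

Write $z=X_k$, $y=X_{k+1}-X_k$, $D=D(z)$, $\chi=|z|^2/D$, and $t=|y|/\sqrt D$. For $\varepsilon h\le1$,

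$$t\le C\sqrt{\varepsilon/h}\,(1+|V_k|),\qquad|\alpha(z)|^2\le\varepsilon h\chi\,(b^{-1}+\varepsilon h),\qquad|\nabla\alpha(z)|\le C\sqrt{\varepsilon h/D},$$

with $C$ independent of $b$. Hence $|\alpha(z+y)-\alpha(z)|\le C\sqrt{\varepsilon h}\,t$. This follows from the third bound when $t\le1/2$, and from the second otherwise.

The increment $W(z+y)-W(z)$ is at most $hz'y/D+ht^2/2$. It is also at most $ht$. Therefore

$$W(z+y)-W(z)\le-\lambda_*\varepsilon h\chi+\alpha(z)\cdot V_k+2h\min(t,t^2).$$

The perturbed function $W_k=W(X_k)+U_k(\alpha(X_k))$ thus satisfies

$$W_{k+1}-W_k\le-\lambda_*\varepsilon h\chi+Y_k(\alpha(z))+\vartheta,$$

where

$$0\le\vartheta\le C\min\{\varepsilon(1+|V_k|)^2,\ \sqrt{\varepsilon h}\,(1+|V_k|)\}.$$

Use $e^\vartheta\le1+\vartheta e^\vartheta$, (A1), and Lemma 2.3. For $b$ large and $c_1$ small,

$$E_ke^{W_{k+1}-W_k}\le\exp(-\lambda_*\varepsilon h\chi+C|\alpha(z)|^2+C\varepsilon)\le\exp(-\tfrac12\lambda_*\varepsilon h\chi+C\varepsilon).$$

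Put $\beta=\lambda_*\varepsilon h/8$. If $\chi\ge1/2$ and $h_0$ is large, the right side is at most $e^{-\beta}$. If $\chi<1/2$, then $e^{W_k}\le Ce^h$. In both cases

$$E_ke^{W_{k+1}}\le e^{-\beta}e^{W_k}+C\beta e^h.$$

Since $e^{W(z)}\le(1+|z|)^h$ and $e^{-\beta n_\varepsilon}\le\varepsilon^h$, iteration gives $E_ke^{W(X_n)}\le Ce^h$ on the stated event. Markov's inequality proves the bound. The last assertion follows from $|X_0|=O(\varepsilon^{-1/2})$. □

## 4. Normal approximation of one transition

### 4.1. A coupling lemma

Let $\gamma$ be the standard normal law on $\mathbb R^r$ and $\Phi$ the standard normal distribution function. Let $A^t$ be the closed $t$-neighborhood of a closed set $A$. We use two known results.

- Gaussian isoperimetry [2]: $\gamma(A^t)\ge\Phi(\Phi^{-1}(\gamma(A))+t)$.
- Strassen's theorem [16]: if $\nu(A)\le\gamma(A^t)+\beta$ for all closed $A$, there are $\xi\sim\nu$ and $G\sim\gamma$ with $P(|\xi-G|>t)\le\beta$.

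**Lemma 4.1.** *Let $\nu$ be a probability measure on $\mathbb R^r$, and let $\Omega$ be a Borel set with $\nu(\Omega^c),\gamma(\Omega^c)\le\beta$. Suppose that on $\Omega$ the measure $\nu$ has a density $f$ relative to $\gamma$ with $|\log f(z)|\le\sigma(1+|z|)$. If $\sigma$ is small enough, depending only on $r$, there are $\xi\sim\nu$ and $G\sim\gamma$ with $P(|\xi-G|>C\sigma)\le\beta$.*

*Proof.* Let $\gamma(A)=\Phi(-t)$ with $t\ge0$, and put $l=1+t$. Then $\gamma(A)\ge e^{-Cl^2}$ and $Ee^{l(1+|G|)}\le e^{Cl^2}$. Jensen's inequality gives

$$E[e^{\sigma(1+|G|)}\mid G\in A]\le e^{C\sigma l},\qquad E[e^{-\sigma(1+|G|)}\mid G\in A]\ge e^{-C\sigma l}.$$

Thus $e^{-C\sigma l}\gamma(A)-\beta\le\nu(A)\le e^{C\sigma l}\gamma(A)+\beta$. Since $(\log\Phi)'\ge cl$ on $(-\infty,1-t]$, it follows that

$$\Phi(-t-C\sigma)-\beta\le\nu(A)\le\Phi(-t+C\sigma)+\beta.$$

For a closed set $A$, apply the upper bound to $A$ if $\gamma(A)\le1/2$, and the lower bound to $A^c$ otherwise. The cases $\gamma(A)\in\{0,1\}$ are immediate. We obtain

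$$\nu(A)\le\Phi(\Phi^{-1}(\gamma(A))+C\sigma)+\beta\le\gamma(A^{C\sigma})+\beta,$$

and Strassen's theorem applies. □

### 4.2. Truncation and change of measure

Fix $p\ge3$, and suppose that

$$4\log(1/\varepsilon)\le h\le2\varepsilon^{-(p-2)/(p-1)}.\tag{4.1}$$

Put $\varrho=C_1\sqrt{\varepsilon h}$. Then $\sqrt\varepsilon\le\varrho\le C\varepsilon^{1/(2p-2)}$.

Consider indices $k_0\le k<N$, where $n=N-k_0$ satisfies $\Delta/(2\varepsilon)\le n\le2n_\varepsilon$. Set $\hat x_k=x_k$ as long as

$$\max_{k_0\le j\le k}|x_j|\le\varrho\quad\text{and}\quad\sum_{k_0\le j<k}|V_j|\le K(1+\log K)n,$$

and set $\hat x_k=0$ afterward. Then $\hat x_k$ is $\mathcal F_k$-measurable, and by (2.1),

$$|\hat x_k|\le\varrho,\qquad\sum_k|\hat x_{k+1}-\hat x_k|\le C\varepsilon n.\tag{4.2}$$

Let $\mathcal T$ be the event that one of the two conditions fails for some $k<N$. Theorem 3.1 and (A1) give

$$P(\mathcal T)\le ne^{-2h}+e^{-n}\le e^{-3h/2}\qquad(k_0\ge n_\varepsilon).\tag{4.3}$$

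The same bound holds for $P_k(\mathcal T)$ on $\{1+|X_k|\le1/\varepsilon\}$ if $k_0\ge k+n_\varepsilon$.

**Theorem 4.2.** *Assume* (A1), (A2)$_{p-1}$, (A3)$_p$, *and* (4.1). *Let $k_0\ge n_\varepsilon$ and $\Delta/2\le\varepsilon n\le3\Delta$. With a sufficiently large constant $C_2$, put*

$$\Gamma=\varepsilon\sum_{j=0}^{n-1}Q^j\Sigma Q^j,\qquad\sigma=C_2\sqrt h\,\varrho^{p-2}+\varrho^{1/((r+1)(r+4))}.$$

*If $\sigma\le c$, there is a standard normal vector $G$, independent of $\mathcal F_{k_0}$, such that*

$$P\big(|X_N-Q^nX_{k_0}-\Gamma^{1/2}G|>C\sigma\big)\le2e^{-h}.$$

*The vector $G$ is a function of $V_0,\dots,V_{N-1}$ and one independent uniform variable.*

*Proof.* We work conditionally on $\mathcal F_{k_0}$. Note that $cI\le\Gamma\le CI$. For $k_0\le m\le N$, put

$$A_k=\sqrt\varepsilon\,Q^{N-1-k}\Gamma^{-1/2},\qquad\xi_m=\sum_{k=k_0}^{m-1}A_k'(\pi_k-B_k\hat x_k),\qquad\Gamma_m=\sum_{k=k_0}^{m-1}A_k'\Sigma A_k.$$

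Write $\xi=\xi_N$. Then $\Gamma_m\le\Gamma_N=I$, and $X_N=Q^nX_{k_0}+\Gamma^{1/2}\xi$ off $\mathcal T$.

*Step 1: The tilted measures.* For $|u|\le3\sqrt{rh}$, let

$$L_ku=(A_ku,-A_ku\,\hat x_k'),\qquad\ell_k(u)=Y_k(L_ku)-\Psi_k(L_ku).$$

Since $E_ke^{\ell_k(u)}=1$, the variable $\exp\sum_k\ell_k(u)$ is the density of a probability $P^u$ relative to $P_{k_0}$. Define $\mathcal R_m$ by

$$\sum_{k=k_0}^{m-1}\ell_k(u)=u\cdot\xi_m-\tfrac12u'\Gamma_mu+\mathcal R_m(u).\tag{4.4}$$

Then $\mathcal R_m(0)=0$. We claim that, on every sample path,

$$|\nabla\mathcal R_m(u)|\le\omega:=C(\sqrt\varepsilon+|u|\varrho^{p-2}),\qquad|\nabla^2\mathcal R_m(u)|\le C\varrho.\tag{4.5}$$

By (4.2), $\max_k\|L_k\|+\sum_k\|L_{k+1}-L_k\|\le C\sqrt\varepsilon$. Also $\sqrt\varepsilon|u|\le C\varrho$. Summation by parts therefore bounds the first two derivatives of $\sum_k(U_{k+1}-U_k)(L_ku)$ by $C\sqrt\varepsilon$.

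Next consider $\Psi_k(\lambda,-\lambda\hat x_k')-\frac12\lambda'\Sigma\lambda$ for $|\lambda|\le C\varrho$. By (2.2), (A3)$_p$, and Lemma 2.3 with $q=p-1$, its gradient in $\lambda$ is $O(|\lambda|\varrho^{p-2})$ and its Hessian is $O(\varrho^{p-2})$. Substituting $\lambda=A_ku$ and summing $O(1/\varepsilon)$ terms proves (4.5).

*Step 2: Normal approximation under $P^u$.* Let

$$Z=\sum_k\nabla\ell_k(u)=\xi-u+\nabla\mathcal R_N(u).$$

Differentiating $E_ke^{\ell_k(u)}=1$ gives

$$E_k^u\nabla\ell_k=0,\qquad E_k^u(\nabla\ell_k\nabla\ell_k'+\nabla^2\ell_k)=0.$$

Moreover, $|\nabla\ell_k|\le C\sqrt\varepsilon(1+|V_k|)$, $|\nabla^2\ell_k|\le C\varepsilon$, and $E_k^u|V_k|^3\le C$. For $|v|^2\le1/\varrho$, Taylor's formula yields

$$E_k^u\exp(iv\cdot\nabla\ell_k-\tfrac12v'\nabla^2\ell_k\,v)=1+O(\varepsilon^{3/2}|v|^3).$$

Let $\Pi_m$ be $e^{-|v|^2/2}$ times the product of these exponentials over $k_0\le k<m$. By (4.4) and (4.5), $|\Pi_m|\le C$ and $\Pi_N=e^{iv\cdot Z}(1+O(\varrho|v|^2))$. Summing the increments of $E^u\Pi_m$ gives

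$$|E^ue^{iv\cdot Z}-e^{-|v|^2/2}|\le C\varrho(|v|^2+|v|^3).$$

This also holds, trivially, for $|v|^2>1/\varrho$.

Let $D$ be a cube of side at most $1$. Bound its indicator above and below by indicators of concentric cubes convolved with a smooth kernel of width $w$. Fourier inversion gives an error $O(\varrho w^{-r-3})$, and the boundary layer has normal measure $O(w)$. Taking $w=\varrho^{1/(r+4)}$, we obtain

$$|P^u(Z\in D)-\gamma(D)|\le C\varrho^{1/(r+4)}\le C\sigma^{r+1}.\tag{4.6}$$

*Step 3: Probabilities of cubes.* Choose $C_2$ so that $\omega\le\sigma/4$ for all $|u|\le3\sqrt{rh}$. We also have $\omega\le C\varrho(1+|u|)\le C\sigma^2(1+|u|)$.

Let $D$ be the cube of side $\sigma$ centered at $u$. Since $|\xi-u-Z|\le\omega$, we may apply (4.6) to the cubes of sides $\sigma\pm2\omega$ centered at $0$. This gives

$$P^u(\xi\in D)=(2\pi)^{-r/2}\sigma^r\,e^{O(\sigma(1+|u|))}.$$

On $\{\xi\in D\}$, the logarithm of $dP^u/dP_{k_0}$ is $|u|^2/2+O(\sigma|u|)$, by (4.4) and (4.5). Consequently

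$$P_{k_0}(\xi\in D)=\gamma(D)\,e^{O(\sigma(1+|u|))}.\tag{4.7}$$

*Step 4: The coupling.* Partition $\mathbb R^r$ into cubes of side $\sigma$. Let $\Omega$ be the union of those whose centers satisfy $|u|\le3\sqrt{rh}$. A point outside $\Omega$ has a coordinate exceeding $2\sqrt h$ in absolute value. By (4.4) and (4.5), $E_{k_0}e^{u\cdot\xi}\le e^{|u|^2/2+|u|}$. Hence

$$P_{k_0}(\xi\notin\Omega),\ \gamma(\Omega^c)\le2re^{-2h+2\sqrt h}\le e^{-h}.$$

Resample $\xi$ within its cube according to $\gamma$. This moves it by at most $\sqrt r\sigma$. By (4.7), Lemma 4.1 applies to the resulting law. We get a conditional coupling with $G\sim\gamma$ and $P_{k_0}(|\xi-G|>C\sigma)\le e^{-h}$.

To make this coupling measurable in the past, take an optimal one for the continuous cost $\min\{1,(|\xi-G|-C\sigma)_+/\sigma\}$ and increase $C$ by one. Optimal couplings for a bounded continuous cost can be chosen measurably in their marginals [17, Corollary 5.22]. The theorem now follows from (4.3). □

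## 5. Stability in distribution

For $p\ge3$, set

$$\delta=\varepsilon^{(p-2)/2}(\log T)^{(p-1)/2},\qquad\kappa=\frac1{2(p-1)(r+1)(r+4)}.$$

### 5.1. Stability over long windows

**Theorem 5.1.** *Assume* (A1), (A2)$_{p-1}$, *and* (A3)$_p$. *For all sufficiently small $\varepsilon$, all $s\ge0$, and all $T\ge1$,*

$$d_\varepsilon(s,T)\le C(\delta+\varepsilon^\kappa).$$

*Proof.* Since $d_\varepsilon\le1$, we may assume that $\delta$ is less than a small constant. Then $h=\log T+4\log(1/\varepsilon)$ satisfies (4.1), and $\sigma\le C(\delta+\varepsilon^\kappa)$.

Given the sampling times, add the point $t_0=s-\varepsilon n_\varepsilon$. Subdivide long gaps so that every gap $\tau_i=t_{i+1}-t_i$ lies in $[\Delta,2\Delta]$. There are $O(T+\log(1/\varepsilon))$ points, and the indices $k_i=2n_\varepsilon+\lfloor t_i/\varepsilon\rfloor$ are at least $n_\varepsilon$.

Apply Theorem 4.2 on each $[k_i,k_{i+1})$, with independent uniform variables. The resulting $G_i$ are independent. Indeed, $G_i$ is standard normal given $\mathcal F_{k_i}$ and the earlier uniform variables, and these determine the earlier $G_j$.

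Take an independent $Z_0\sim N(0,\Gamma(\infty))$, and define

$$Z_{i+1}=e^{-R\tau_i}Z_i+\Gamma(\tau_i)^{1/2}G_i.$$

The sequence $(Z_i)$ has the law of $(X(t_i))$. On the $i$th interval, $Q^n=e^{-R\tau_i}+O(\varepsilon)$ and $\Gamma^{1/2}=\Gamma(\tau_i)^{1/2}+O(\varepsilon)$.

Outside an event of probability $C(T+\log(1/\varepsilon))e^{-h}\le\varepsilon$, all the couplings succeed, and $|X_{k_i}|$, $|G_i|$, and $|Z_0|$ are at most $C\sqrt h$. Since $\varepsilon\sqrt h\le\sigma$, we then have

$$|X_{k_{i+1}}-Z_{i+1}|\le e^{-\lambda_*\tau_i}|X_{k_i}-Z_i|+C\sigma.$$

By time $s$ the initial discrepancy has been multiplied by at most $\varepsilon^8$. Thus $|X_{k_i}-Z_i|\le C\sigma$ at all sampling times, and $d_\varepsilon(s,T)\le C\sigma+\varepsilon$. □

### 5.2. Sharpness

**Theorem 5.2.** *Assume* (A1), (A2)$_p$, (A3)$_p$, *and $H_p\ne0$. For all sufficiently small $\varepsilon$, all $s\ge0$, and all $T$ with $\delta\ge\varepsilon^\kappa$,*

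$$d_\varepsilon(s,T)\ge c\min(1,\delta).$$

*Proof.* Since $d_\varepsilon$ is nondecreasing in $T$, we may assume $\delta\le1$. Put $h=\log T$ and $u=\sqrt h/2$. Then $h\ge\varepsilon^{-1/3}$, and (4.1) holds.

*Step 1: A statistic involving two instants.* For $y,z\in\mathbb R^r$, let $\mu(t)=e^{Rt}y$ for $t<0$ and $\mu(t)=e^{Rt}z$ for $t\ge0$. Define

$$m(t)=\int_{-\infty}^te^{-R(t-t')}\Sigma\mu(t')\,dt',\qquad\mathcal K(\tau)=\int_{-\infty}^\tau H_p(\mu(t),m(t))\,dt.$$

We have $\mu(\Delta)=e^{R\Delta}z$ and $m(\Delta)=e^{-R\Delta}\Gamma(\infty)y+\Gamma(\Delta)e^{R\Delta}z$. The map $(y,z)\mapsto(\mu(\Delta),m(\Delta))$ is therefore invertible.

Choose $(y,z)$ so that $d\mathcal K/d\tau\ne0$ at $\tau=\Delta$. Then choose $\tau\ge\Delta$ with $\mathcal K=\mathcal K(\tau)\ne0$. Rescale $(y,z)$ so that $\int_{-\infty}^\tau\mu'\Sigma\mu\,dt=1$. With $v=y-z$ and $w=e^{R\tau}z$, this integral is the variance of $v\cdot X(0)+w\cdot X(\tau)$.

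Set

$$\Theta=\mathcal K\varepsilon^{(p-2)/2}u^p.$$

Then $|\Theta|\asymp h\varrho^{p-2}\asymp u\delta$. In particular, $\Theta=o(h)$, and $|\Theta|\to\infty$ because $\kappa<1/6$.

*Step 2: Its exponential moment.* A block starting at index $k$ has the marked indices

$$k_0=k+n_\varepsilon,\qquad k_1=k+2n_\varepsilon,\qquad N=k_1+\lceil\tau/\varepsilon\rceil.$$

Its statistic is $J=v\cdot X_{k_1}+w\cdot X_N$. Truncate on $[k_0,N)$ as in section 4.2, and put

$$\hat X_j=\sqrt\varepsilon\sum_{i=k_0}^{j-1}Q^{j-1-i}(\pi_i-B_i\hat x_i),\qquad\hat J=v\cdot\hat X_{k_1}+w\cdot\hat X_N.$$

Off $\mathcal T$ we have $X_j=\hat X_j+Q^{j-k_0}X_{k_0}$, so $|J-\hat J|\le C\varepsilon^8\sqrt h$. Define

$$\mu_j=1_{\{j<k_1\}}Q^{k_1-1-j}v+Q^{N-1-j}w,\qquad m_j=\varepsilon\sum_{i=k_0}^{j-1}Q^{j-1-i}\Sigma\mu_i.$$

Then $\hat J=\sqrt\varepsilon\sum_j\mu_j\cdot(\pi_j-B_j\hat x_j)$. Also $|\mu_j|\le Ce^{-\lambda_*\varepsilon(N-j)}$ and $|m_j|\le C$. Comparison with the integrals of Step 1 gives

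$$\varepsilon\sum_j\mu_j'\Sigma\mu_j=1+O(\varepsilon),\qquad\varepsilon\sum_jH_p(\mu_j,m_j)=\mathcal K+o(1).\tag{5.1}$$

Consider any nonrandom $\lambda_j$ with

$$\max_j|\lambda_j|+\sum_j|\lambda_{j+1}-\lambda_j|=O(\varrho),\qquad\sum_j|\lambda_j|^2=O(h).$$

By (4.2), $a_j=(\lambda_j,-\lambda_j\hat x_j')$ has total variation $O(\varrho\log(1/\varepsilon))=O(1)$. Thus (2.3) and Lemma 2.3, with $q=p$, give

$$E_k\exp\sum_j\big(a_j\cdot V_j-\Psi_j(a_j)\big)=e^{O(1)},\tag{5.2}$$

$$\sum_j\Psi_j(a_j)=\tfrac12\sum_j\lambda_j'\Sigma\lambda_j+\sum_jH_p(\lambda_j,\hat x_j)+O(h\varrho^{p-1}).\tag{5.3}$$

The sum involving $H_p$ is $O(h\varrho^{p-2})=o(h)$ on every path. Hence

$$\log E_k\exp\sum_ja_j\cdot V_j=\tfrac12\sum_j\lambda_j'\Sigma\lambda_j+o(h).\tag{5.4}$$

In particular, $E_ke^{2u\hat J}=e^{2u^2+o(h)}$.

Let $e$ be a signed coordinate vector and $0<b\le\sqrt h$. Apply (5.4) with $\lambda_i=\sqrt\varepsilon(u\mu_i+b1_{\{i<j\}}Q^{j-1-i}e)$ to obtain

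$$E_k\exp\big(u\hat J+b\,e\cdot(\hat X_j-um_j)\big)\le\exp(u^2/2+Cb^2+o(h)).$$

For a small fixed $\eta>0$, let

$$\mathcal G=\mathcal T^c\cap\Big\{\max_j|\hat X_j-um_j|\le\eta\sqrt h\Big\}.$$

Take $b=c\eta\sqrt h$ and sum over the $e^{o(h)}$ choices of $j$ and the coordinate vector. Treat $\mathcal T$ by the Cauchy–Schwarz inequality and (4.3). On $\{1+|X_k|\le1/\varepsilon\}$ this gives

$$E_k[e^{u\hat J};\mathcal G^c]\le\exp(u^2/2-c\eta^2h).\tag{5.5}$$

Now take $\lambda_j=\sqrt\varepsilon u\mu_j$. On $\mathcal G$,

$$|\hat x_j-\sqrt\varepsilon um_j|\le\varrho\big(\eta+e^{-\lambda_*\varepsilon(j-k_0)}\big).$$

Also $|\nabla_xH_p(\lambda_j,x)|\le C|\lambda_j|^2\varrho^{p-3}$ for $|x|\le C\varrho$. By (5.1), (5.3), and the decay of $\mu_j$, on $\mathcal G$ we have

$$\sum_j\Psi_j(a_j)=u^2/2+\Theta+O\big((\eta+o(1))|\Theta|\big)+O(1).$$

By (5.5), the event $\mathcal G^c$ contributes negligibly to (5.2). Since $\Theta=o(h)$, it also contributes negligibly to $E_ke^{u\hat J}$. Choosing $\eta$ small, we conclude that

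$$\big|\log E_ke^{u\hat J}-u^2/2-\Theta\big|\le|\Theta|/2+C\quad\text{on }\{1+|X_k|\le1/\varepsilon\}.\tag{5.6}$$

*Step 3: A test function.* Place consecutive blocks in the window, starting at index $2n_\varepsilon+\lceil s/\varepsilon\rceil$. Their number $M$ satisfies $e^{h-o(h)}\le M\le e^h$. Sample at the indices $k_1$ and $N$ of each block. These instants are at least $\Delta$ apart. With $J_i$ the statistic of the $i$th block, put

$$F=\frac1u\log\Big(\frac1M\sum_{i=1}^Me^{uJ_i}\Big).$$

This has the form of the free energy in the random energy model [4]. It is Lipschitz in the maximum norm of the samples, with constant $|v|+|w|$.

By (4.3) and Theorem 3.1, with probability tending to one no block is truncated and each starts with $1+|X_k|\le1/\varepsilon$. Center each $e^{u\hat J_i}$ at its conditional mean given the start of its block. The centered variables are martingale differences with second moments at most $e^{h/2+o(h)}$. Their average therefore tends to zero in mean square. By (5.6), with probability tending to one the algorithm satisfies

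$$|uF-u^2/2-\Theta|\le|\Theta|/2+C.$$

For the diffusion, the $J_i$ are centered and jointly normal. They have variances $1+O(\varepsilon)$ and covariances $O(\varepsilon^{|i-j|})$. The average of $e^{uJ_i}$ thus has mean $e^{u^2/2+o(1)}$ and variance at most $Ce^{2u^2}/M\to0$. So $|uF-u^2/2|\le C$ with probability tending to one.

With probability tending to one, the two values of $F$ therefore lie on opposite sides of a nonrandom interval of length $|\Theta|/(4u)\ge c\delta$. Clipping $F$ to this interval and rescaling gives a function admissible in Definition 2.2. This proves the theorem. □

### 5.3. The horizon and the effect of mismatch

Theorems 5.1 and 5.2 together give the exact range of windows.

**Corollary 5.3.** *Assume* (A1), (A2)$_p$, (A3)$_p$, *and $H_p\ne0$. For every fixed $\Delta>0$ and any $s_\varepsilon\ge0$ and $T_\varepsilon\ge1$,*

$$d_\varepsilon(s_\varepsilon,T_\varepsilon)\to0\quad\Longleftrightarrow\quad\log T_\varepsilon=o\big(\varepsilon^{-(p-2)/(p-1)}\big).$$

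**Corollary 5.4.** *Assume* (A1), (A2)$_4$, *and $\Sigma>0$. Suppose that some entry of $\varphi_n\varphi_n'$ has positive long-run variance. Then the exact range is $\log T_\varepsilon=o(\varepsilon^{-1/2})$ if $H_3\ne0$, and $\log T_\varepsilon=o(\varepsilon^{-2/3})$ if $H_3=0$.*

*Proof.* The part of $H_4$ of degree two in $x$ is $\Lambda_2(0,\lambda x')$. This is half the long-run variance of $\lambda'B_nx$, so $H_4\ne0$. Apply Corollary 5.3 with $p=3$ or $p=4$. □

**Example 5.5.** The system of [5, Example 3.4] is

$$y_n=(\varphi_n+\beta\varphi_n^2)\theta_*+\zeta_n,\qquad\theta_*=10.$$

The $\varphi_n$ are i.i.d. uniform on $[0,6]$, and the $\zeta_n$ are i.i.d. $N(0,25)$, independent of the input. Lemma 2.1(a) applies, and $\Sigma>0$. Here

$$\pi_n=\varphi_n\zeta_n+10\beta(\varphi_n^3-4.5\varphi_n^2),\qquad\operatorname{cov}(\pi_n,B_n)=1296\,\beta.$$

Thus $H_3\ne0$ for every $\beta\ne0$, and the exact range is $\log T=o(\varepsilon^{-1/2})$. For $\beta=0$,

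$$H_3=0,\qquad H_4=\tfrac12\operatorname{var}(\varphi_0^2)\big(\tfrac{25}2\lambda^2-\lambda x\big)^2,$$

and the exact range is $\log T=o(\varepsilon^{-2/3})$.

In the latter case $H_4$ vanishes on the line $x=\Gamma(\infty)\lambda$. A statistic of a single instant then has $\mathcal K=0$, which is why the proof of Theorem 5.2 uses two.

## 6. Ramifications and remarks

### 6.1. Singular covariance

The conditions of [5] allow $\Sigma$ to be singular.

**Proposition 6.1.** *If the $V_n$ are centered, bounded, stationary, and uniformly mixing with $\sum n\psi_n<\infty$, then Theorem 5.1 holds for $p=3$ without assuming $\Sigma>0$.*

*Proof.* Let $\mathcal N=\{e:\Sigma e^{-Rt}e=0\text{ for all }t\}$. Both $\mathcal N$ and $\mathcal N^\perp$ are invariant under $R$. The matrices $\Gamma$ and $\Gamma(\tau_i)$ vanish on $\mathcal N$ and are uniformly positive definite on $\mathcal N^\perp$. The proof of Theorem 4.2, with $u\in\mathcal N^\perp$, couples the $\mathcal N^\perp$ component of

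$$\sqrt\varepsilon\sum_kQ^{N-1-k}(\pi_k-B_k\hat x_k).$$

It suffices to show that the $\mathcal N$ component is $O(\sqrt\varepsilon h)=O(\sigma)$ outside an event of probability $e^{-h}$.

In the two-sided stationary extension, $g_k=\sum_{j\ge k}E_k\pi_j$ is bounded. For $e\in\mathcal N$, the stationary martingale differences $e\cdot(\pi_k+g_{k+1}-g_k)$ have variance $e'\Sigma e=0$. So the partial sums of $e\cdot\pi_k$ are bounded. By summation by parts, the terms involving $\pi_k$ contribute $O(\sqrt\varepsilon)$.

For the other terms, take a unit vector $e$ and $a_k=(0,Q^{N-1-k}e\,\hat x_k')$. By (2.3), (4.2), and Lemma 2.3,

$$E\exp\sum_ka_k\cdot V_k\le e^{C+Cn\varrho^2}\le e^{Ch}.$$

Markov's inequality gives the required bound. □

Taking $T$ fixed and $\Delta$ equal to the smallest gap between the given lags recovers [5, Theorem 5.7] for bounded continuous test functions. The limit there is to be read as the expectation of the product, as in [5, (5.7)].

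### 6.2. Dense sampling

The minimal spacing cannot be dropped from the longer ranges. The following argument adapts Bártfai's lower bound for strong approximation [1].

**Proposition 6.2.** *Suppose that the $V_n$ are bounded,* (A2)$_2$ *holds, and $\Sigma>0$. Let $d^0_\varepsilon$ be the distance of Definition 2.2 with no restriction on the gaps. If $d^0_\varepsilon(s,T_\varepsilon)\to0$, then $\log T_\varepsilon=o(\varepsilon^{-1/2})$.*

*Proof.* Otherwise, after passing to a subsequence and shortening the window, we have $h=\log T=\eta\varepsilon^{-1/2}$ with $\eta>0$ fixed. Let $\tau=\varepsilon\lceil\beta h\rceil$, where $\beta>0$ is fixed. Consider the largest increment of the path along the grid $s+i\tau$. This is a $2$-Lipschitz function of the samples.

By Theorem 3.1, with probability tending to one $|x_n|\le1$ throughout the window. Each step of $X_n$ is then $O(\sqrt\varepsilon)$, so the largest increment of $X^\varepsilon$ is at most $C\beta\eta$.

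For the diffusion, the first coordinate of each increment is conditionally normal with variance at least $c\tau$. Its absolute value exceeds $\sqrt{c\tau h}$ with conditional probability at least $\Phi(-\sqrt h)\ge e^{-2h/3}$. There are at least $e^h$ increments. So the largest exceeds $\eta\sqrt{c\beta}$ with probability tending to one.

For small $\beta$ these two bounds are separated, contradicting $d^0_\varepsilon\to0$. □

### 6.3. Concluding remarks

Under the conditions of Corollary 5.3, the first non-Gaussian term in (2.2) determines how long the sampled errors can be replaced by the stationary diffusion. Example 5.5 shows that mismatch can change this term, in addition to its known effect on bias and covariance.

The results have three limitations. The exponent $\kappa$ is not optimized, and for fixed $T$ the works cited in section 2.2 give better rates under their own hypotheses. The lower bound uses one more cumulant than the upper bound, so for bounded uniformly mixing signals it is proved when $\sum n^{p-1}\psi_n<\infty$. Signals with only polynomial moments are not covered.
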